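# Self-Correction of Approximate Distributional Soft Policy Iteration under the Cramér Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributional soft policy iteration (DSPI), the return contains the log-probability of every sampled action. Errors in the policy therefore widen the return distribution, and a wider distribution can hide a larger value error within a given Cramér distance. We study where this feedback settles. Let $H=(1-\gamma)^{-1}$, let $\alpha$ be the temperature, and let $\sigma$ measure the transition noise. For critics with small Cramér error $\epsilon$, we show that the worst-case asymptotic policy loss is $(H^2\epsilon^4+H\sigma\epsilon^2)/\alpha$, with upper and lower bounds matching up to logarithmic factors. In deterministic environments the loss is thus quartic in the critic error. We then consider critics that minimise the Cramér loss on $m$ independent returns per state-action pair, with $m$ fixed. The resulting iteration converges almost surely to the exact soft-optimal policy in every finite deterministic environment if and only if $m\ge\gamma^2/(1-\gamma^2)$. The convergence is geometric, and the same number of particles suffices for a bootstrapped critic.

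**Keywords:** Distributional Soft Policy Iteration; Cramér Metric; Error Propagation; Particle Critics; Maximum-Entropy Reinforcement Learning.

## 1 Introduction

Distributional reinforcement learning (DRL) evaluates a policy through the law of its return. A convenient way to compare such laws is the Cramér metric, the $L^2$ distance between cumulative distribution functions (CDFs). In this metric the distributional Bellman operator is a $\sqrt\gamma$-contraction (Rowland et al., 2018).

Combining DRL with maximum-entropy control gives distributional soft policy iteration (DSPI) (Duan et al., 2022). Wang et al. (2026) showed that its evaluation step is also a Cramér contraction. They proposed the fixed point as the reference target for approximate critics and suggested sample-based Cramér losses. They left open how critic errors interact with repeated policy improvement.

Our question comes from a feature of their operator that the contraction argument does not use. Each sampled action contributes its own term $-\alpha\log\pi(a\mid s)$, rather than the average of that term. This has no effect on values, but at the soft-optimal policy it cancels the direct contribution of action sampling to the return. In the Cramér geometry the resulting width matters. An error $\epsilon$ can displace a law spread over a width $w$ by about $\epsilon\sqrt w$, but it can displace a point mass by only $\epsilon^2$.

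A critic error therefore perturbs the policy, the perturbed policy widens the next target, and the wider target admits a larger error. *Does DSPI damp or amplify its own errors through this loop?* We give three answers.

- We determine the error floor of DSPI with $\epsilon$-accurate critics, up to logarithmic factors (Theorems 5 and 6). In deterministic environments it is $H^2\epsilon^4/\alpha$. The fourth power is lost if the log-probability is replaced by its average (Remark 7).
- For critics fitted to $m$ independent returns, the floor vanishes in all finite deterministic environments exactly when $m\ge\gamma^2/(1-\gamma^2)$ (Theorem 9). This threshold does not depend on the rewards, the temperature, the size of the problem or the desired accuracy.
- The same condition suffices when the particles are generated by repeated sampled Bellman updates, although they are then dependent.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats worst-case Cramér errors and Section 5 treats sampled critics. Sections 6 and 7 discuss the scope and conclude. The longer proofs are in Appendix A.

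## 2 Related work

In DRL, quantitative Cramér analyses have concentrated on a fixed policy (Rowland et al., 2018; Peng et al., 2024; Kaya and Hashemi, 2026). Jhaveri et al. (2025) prove convergence of exact distributional soft control. Their operator averages the regulariser over actions, whereas we use the operator of Wang et al. (2026).

In maximum-entropy RL, error propagation is usually stated in terms of a uniform error $\eta$ in the action values. The standard floor for soft policy iteration has order $H^2\eta$ (Geist et al., 2019; Cen et al., 2022). For laws on an interval of length $D$, this gives $H^2\epsilon\sqrt D$, which is linear in the Cramér error. It is also known that exact soft policy iteration is a Newton method with local quadratic convergence (Cen et al., 2022; Li et al., 2023; Liu et al., 2024), and that the regularised loss is of second order in the value error (see, for example, Liu, 2026). Our auxiliary Lemma 4 belongs to this line of work. Labbi et al. (2026) obtain geometric convergence of a stochastic entropy-regularised actor when the critic is exact, and a polynomial rate when it is learned.

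The cancellation at the optimum is the path consistency of Nachum et al. (2017), and it parallels zero-variance importance sampling. Adaptive Monte Carlo schemes that approach a zero-variance solution can converge geometrically when each stage uses sufficiently many samples (Kollman et al., 1999; Baggerly et al., 2000; Munos, 2006). These are the closest precedents for Theorem 9, and we borrow from Kollman et al. the plan of combining local mean-square contraction with recurrence. Those works estimate a fixed linear functional and give sufficient conditions. Here the iteration is a control algorithm, and the sample size is determined exactly.

## 3 Preliminaries and analytical setup

This section defines the approximate iteration and expresses the soft return relative to the optimum.

### 3.1 Basic setup for soft control

Consider a Markov decision process (MDP) $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma\rangle$ with finite $\mathcal S$ and $\mathcal A$, real rewards $\mathcal R(s,a,s')$, discount $\gamma\in(0,1)$ and temperature $\alpha>0$. Write $x=(s,a)$, $N=|\mathcal S||\mathcal A|$ and $H=(1-\gamma)^{-1}$. All policies are stationary and have full support, and $\|\cdot\|$ is the supremum norm.

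Along a trajectory $X_t=(S_t,A_t)$ of $\pi$ with $X_0=x$, the soft return is
$$Z^\pi(x)=R_0+\sum_{t\ge1}\gamma^t\bigl(R_t-\alpha\log\pi(A_t\mid S_t)\bigr).$$
Its laws form the fixed point $\mathcal Z^\pi$ of the distributional soft Bellman operator
$$(\mathcal T^\pi\mathcal Z)(x)=\mathrm{Law}\bigl(R_0+\gamma(Z'-\alpha\log\pi(A_1\mid S_1))\bigr),\qquad Z'\mid X_1\sim\mathcal Z(X_1).$$
Let $F^\pi$ be the corresponding CDF field, $Q^\pi=\mathbb EZ^\pi$, and $V^\pi(s)=\mathbb E_{a\sim\pi}[Q^\pi(s,a)-\alpha\log\pi(a\mid s)]$. The soft-optimal policy satisfies $\alpha\log\pi^*(a\mid s)=Q^*(s,a)-V^*(s)$. The *loss* of $\pi$ is $\mathcal L(\pi)=\|V^*-V^\pi\|$. CDF fields are compared by
$$d_{\mathrm{Cr}}(F,G)=\max_x\|F(x)-G(x)\|_{L^2(\mathbb R)}.$$

### 3.2 Approximate DSPI

At iteration $k$, a critic $\hat F_k$ approximates $F^{\pi_k}$, and the policy is updated by
$$\hat Q_k(x)=M_k\bigl(\hat F_k(x)\bigr),\qquad \pi_{k+1}(a\mid s)\propto\exp\bigl(\hat Q_k(s,a)/\alpha\bigr).\tag{1}$$
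Here $M_k$ is a *readout*, meaning a real functional of a CDF such that $M_k(F(\cdot-u))=M_k(F)+u$.

The usual readout is the mean, which is not Cramér-continuous. Moving mass $p$ a distance $D$ costs at most $p\sqrt D$ and changes the mean by $pD$. For worst-case critics we therefore use the mean clipped to a radius $w$ about the median:
$$M^w(F)=\mu+w-\int_{\mu-w}^{\mu+w}F(y)\,dy,\qquad \mu=\inf\{y:F(y)\ge\tfrac12\}.$$

### 3.3 The soft return relative to the optimum

Define
$$\ell_\pi=\log(\pi/\pi^*),\qquad \kappa_\pi(s)=\mathrm{KL}\bigl(\pi(\cdot\mid s)\,\|\,\pi^*(\cdot\mid s)\bigr),\qquad \Delta_t=R_t+\gamma V^*(S_{t+1})-Q^*(X_t).$$
The $\Delta_t$ are martingale differences. We say that the MDP has *noise at most $\sigma$* if $|\Delta_t|\le\sigma\sqrt{1-\gamma^2}$ on every possible transition. Deterministic MDPs have noise zero.

**Lemma 1 (Path consistency; cf. Nachum et al., 2017).** *For every policy $\pi$,*
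$$Z^\pi(x)-Q^*(x)=\sum_{t\ge0}\gamma^t\Delta_t-\alpha\sum_{t\ge1}\gamma^t\ell_\pi(X_t),\tag{2}$$
$$V^*(s)-V^\pi(s)=\alpha\,\mathbb E\sum_{t\ge0}\gamma^t\kappa_\pi(S_t).\tag{3}$$

*Proof.* Substitute $R_t=\Delta_t+Q^*(X_t)-\gamma V^*(S_{t+1})$ and $\alpha\log\pi=\alpha\ell_\pi+Q^*-V^*$ into $Z^\pi$. The value terms telescope, giving (2). Taking expectations and including the first action gives (3). ∎

In a deterministic MDP, the optimal return law is thus the point mass at $Q^*(x)$.

Dividing rewards and temperature by $\alpha$ divides $\mathcal L$, $\sigma$ and $d_{\mathrm{Cr}}^2$ by $\alpha$. **We therefore take $\alpha=1$ in Lemmas 3 and 4 and in all remaining proofs.** The letters $c,C$ denote positive universal constants unless stated otherwise.

We also use the concentration function $\mathcal C(Y,u)=\sup_y\mathbb P(y\le Y\le y+u)$. Adding an independent variable to $Y$ cannot increase it. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $Y_j$ and $u>0$,
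$$\mathcal C\Bigl(\sum_jY_j,u\Bigr)\le C\Bigl(\sum_j\bigl(1-\mathcal C(Y_j,u)\bigr)\Bigr)^{-1/2}.\tag{4}$$

## 4 The error floor under the Cramér geometry

We first bound the two halves of the feedback loop, and then find the level at which they balance.

### 4.1 Policy loss and return spread

**Definition 2 (Accuracy classes).** For $b>0$, let $\Pi(b)$ be the set of policies with $\mathcal L(\pi)\le\alpha b$ and $\|\ell_\pi\|\le2(b+\sqrt b)$.

These classes increase with $b$, and every policy lies in one of them. An accurate policy has a narrow return law, at a scale that does not involve the horizon.

**Lemma 3 (Spread of the soft return).** *Suppose the noise is at most $\sigma$, and put $h(b)=b+\sqrt b+\sigma$. For $\pi\in\Pi(b)$, every $x$ and every $y\ge0$,*
$$\mathbb P\bigl(|Z^\pi(x)-Q^*(x)|>y\bigr)\le\exp\Bigl(1-\frac{y}{16h(b)}\Bigr).$$

*Proof sketch.* By (3), the loss controls both the drift and the variance of the last sum in (2). Restarting at stopping times gives an exponential tail. See Appendix A.1. ∎

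The next lemma converts a value error into a policy error.

**Lemma 4 (Inexact improvement).** *Let $\mathcal L(\pi)\le b$, $\|\hat Q-Q^\pi\|\le\eta$ and $\pi'\propto e^{\hat Q}$. Then*
$$\mathcal L(\pi')\le b-\tfrac12(1-e^{-2b})+H\eta^2.$$
*In particular, if $\eta\le\eta(b):=\sqrt{(b\wedge1)/(8H)}$, then $\pi'\in\Pi\bigl(b-\tfrac14(b\wedge1)\bigr)$.*

*Proof sketch.* A concave function of $V^*-V^\pi$ is an approximate supersolution of the Bellman equation for $V^*-V^{\pi'}$. See Appendix A.2. ∎

Given $0\le b_\infty\le1\le b_0$, define the schedule
$$b_{k+1}=\max\bigl\{b_k-\tfrac14(b_k\wedge1),\,b_\infty\bigr\},\qquad\text{so that}\qquad b_k\le\max\bigl\{(3/4)^{k-4b_0},\,b_\infty\bigr\}\quad(k\ge4b_0).\tag{5}$$
If $\pi_0\in\Pi(b_0)$, Lemma 4 keeps $\pi_k$ in $\Pi(b_k)$ for as long as $\|\hat Q_k-Q^{\pi_k}\|\le\eta(b_k)$.

### 4.2 Upper and lower bounds

The upper bound assumes nothing about the critics beyond their Cramér accuracy. They need not even have means.

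**Theorem 5 (Error floor of approximate DSPI).** *Suppose the noise is at most $\sigma$ and $\pi_0\in\Pi(b_0)$ with $b_0\ge1$. Let $\epsilon>0$, put $\lambda=\log(eHb_0+\sigma/\epsilon^2)$, and assume*
$$CH\lambda\epsilon^2(\alpha b_0+\sigma)\le\alpha^2.$$
*There are radii $w_k$, depending only on $(\alpha,\gamma,\epsilon,\sigma,b_0)$, with the following property. If $M_k=M^{w_k}$ and $d_{\mathrm{Cr}}(\hat F_k,F^{\pi_k})\le\epsilon$ for all $k$, then for $k\ge4b_0$,*
$$\mathcal L(\pi_k)\le\alpha\Bigl(\frac34\Bigr)^{k-4b_0}+C\,\frac{\lambda^2H^2\epsilon^4+\lambda H\sigma\epsilon^2}{\alpha}.$$

*Proof sketch.* On $\Pi(b)$, Lemma 3 lets us clip at radius of order $\lambda h(b)$. The critic error then moves the readout by $O(\epsilon\sqrt{\lambda h(b)})$, which is below $\eta(b)$ until $b$ reaches the stated floor. See Appendix A.3. ∎

No choice of readouts improves this floor by more than the logarithmic factors.

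**Theorem 6 (Matching lower bound).** *Let $\gamma\ge\frac12$, $\epsilon>0$, $\sigma\ge0$ and $H\epsilon^2(\alpha+\sigma)\le\alpha^2$. There is a two-action MDP with noise at most $\sigma$, and a sequence of critics, such that the following holds. For every sequence of readouts, iteration (1) started at $\pi_0=\pi^*$ satisfies $d_{\mathrm{Cr}}(\hat F_k,F^{\pi_k})\le\epsilon$ for all $k$, and*
$$\liminf_{k\to\infty}\mathcal L(\pi_k)\ge c\,\frac{H^2\epsilon^4+H\sigma\epsilon^2}{\alpha}.$$

*Proof sketch.* Shift the return laws of two equivalent actions by $\pm u$. The resulting policy spreads its return over a width $u\sqrt H$. Repeating the shift then costs only $u/\sqrt H$ in squared Cramér distance. See Appendix A.4. ∎

**Remark 7 (On the role of the sampled log-probability).** Suppose $-\log\pi(A_t\mid S_t)$ is replaced by its conditional mean. Values are unchanged, but the quartic floor fails.

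Take $\alpha=1$, $\gamma=\frac12$, one state, and three actions with rewards $\log2,0,0$. Then $\pi^*=(\frac12,\frac14,\frac14)$. Under $\pi=(\frac12,\frac{1+u}4,\frac{1-u}4)$, each modified return is the first reward plus a uniform variable on a common interval of length $\log2$. Shifting the three laws by $0$, $\log(1+u)$ and $\log(1-u)$ reproduces $\pi$ under any readout. For small $u$, the Cramér error is $O(u)$ and the loss has order $u^2$. The floor is therefore at least $c\epsilon^2$, although the MDP is deterministic.

## 5 Sample-based Cramér critics

Given samples $Y_1,\dots,Y_m$, the Cramér loss $\sum_i\int(F(y)-\mathbf 1\{y\ge Y_i\})^2dy$ is minimised by their empirical CDF. The error of this critic shrinks with the width of its target, so the floor may disappear. In this section the readout is the ordinary mean, and every iteration uses fresh randomness.

**Definition 8 (Particle critics).** Fix $\pi$ and $m\ge1$. Both critics below assign to each pair $x$ the empirical law of $m$ particles.

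- The *independent critic* draws the particles at $x$ from $\mathcal Z^\pi(x)$, with all $Nm$ particles independent.
- A *sweep* replaces the particles at every $x$ by conditionally independent draws from $(\mathcal T^\pi\hat{\mathcal Z})(x)$, where $\hat{\mathcal Z}$ is the current empirical field. The *bootstrapped critic* is a draw from the stationary law of repeated sweeps.

In a sweep, each new particle chooses a successor pair and a uniformly random parent particle there. For fixed choices the sweep is a $\gamma$-contraction, so the stationary law exists and is unique. Following parents backwards shows that each particle is the soft return of a trajectory of $\pi$. These trajectories can merge.

**Theorem 9 (Exact particle threshold).** *Let $\beta=\dfrac{\gamma^2}{m(1-\gamma^2)}$.*

*(i) Suppose $\beta\le1$. For either critic, every finite deterministic MDP, every $\alpha>0$, every $\pi_0$ and every $q\in(\beta(1-1/N),1)$, almost surely*
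$$\mathcal L(\pi_k)=O(q^k),\qquad d_{\mathrm{Cr}}(\hat F_k,F^{\pi^*})=O(q^{k/4}).$$

*(ii) Suppose $\beta>1$. There is a finite MDP with one state and zero rewards in which the independent critic gives $\limsup_k\mathcal L(\pi_k)>0$ almost surely, from every $\pi_0\ne\pi^*$.*

*Proof sketch.* Near $\pi^*$, one iteration multiplies the return variances by at most $\beta(1-1/N)$, in mean and to leading order. A telescoping identity gives the same bound under bootstrapping. The iteration keeps returning to this neighbourhood, because sampling nearly worst trajectories has positive probability and approximates a globally convergent map. For (ii), with many actions, the logarithm of a robust measure of the spread of $\log\pi_k$ has positive drift near $\pi^*$. See Appendices A.5 and A.6. ∎

For example, a single independent return per pair suffices in all finite deterministic MDPs exactly when $\gamma\le1/\sqrt2$.

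The constants in part (i) are random and depend on the MDP. The tools of Section 4 give a finite-time counterpart, which also allows noise.

**Proposition 10 (Finite-time guarantee).** *Suppose the noise is at most $\sigma$ and $\pi_0\in\Pi(b_0)$ with $b_0\ge1$. Let $K\ge1$, $\delta\in(0,1)$, $\iota=\log(2NK/\delta)$ and $m\ge CH(b_0+\sigma/\alpha)^2\iota$. With the independent critic, with probability at least $1-\delta$,*
$$\mathcal L(\pi_k)\le\alpha\Bigl(\frac34\Bigr)^{k-4b_0}+\frac{CH\sigma^2\iota}{\alpha m}\qquad\text{for all }4b_0\le k\le K.$$

*Proof.* We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1). If $\mathbb P(|Y|>y)\le e^{1-y/(16h)}$ for all $y\ge0$ and $\iota\le m$, then the mean of $m$ independent copies is within $C_1h\sqrt{\iota/m}$ of $\mathbb EY$ with probability at least $1-2e^{-\iota}$.

Put $\theta=8C_1^2H\iota/m$ and $b_\infty=4\theta\sigma^2$. For $C$ large, $16\theta(b_0+\sigma)^2\le1$, so $b_\infty\le1$. We have $h(b)^2\le8b+2\sigma^2$ for $b\le1$, and $h(b)\le2b_0+\sigma$ for $b\le b_0$. Hence $\theta h(b)^2\le b\wedge1$ on $[b_\infty,b_0]$, which says that $C_1h(b)\sqrt{\iota/m}\le\eta(b)$. Lemmas 3 and 4, schedule (5), and a union bound over pairs and iterations finish the proof. ∎

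## 6 Discussion

Both main results come from the same gain. An action-value error $\eta$, accumulated over the horizon, gives the next return a width of order $\eta\sqrt H$. A Cramér error $\epsilon$ turns this width into a new value error $\epsilon(\eta\sqrt H)^{1/2}$, which balances $\eta$ at $\eta\approx\epsilon^2\sqrt H$. Sampling turns it into $\eta\sqrt{H/m}$, which is smaller than $\eta$ once $m$ exceeds a multiple of $H$.

The results have several limits. Theorems 5 and 6 differ by logarithmic factors, and Theorem 5 needs $\epsilon$ small relative to the initial policy. Theorem 6 concerns updates of the form (1), so it does not cover methods that average over past critics. In Theorem 9, necessity is proved only for the independent critic. In the example used there, all bootstrapped particles can choose the same parent and produce the optimal policy by an exact tie. Both critics also idealise evaluation as complete, through infinite trajectories or stationary sweeps. We have not determined the threshold for a fixed finite number of sweeps.

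## 7 Conclusion

The sampled log-probability in the distributional soft Bellman operator ties the width of the evaluation target to the quality of the policy. Under the Cramér geometry, this gives an error floor of order $(H^2\epsilon^4+H\sigma\epsilon^2)/\alpha$, up to logarithms. With independently sampled critics in finite deterministic environments, DSPI is guaranteed to remove its own errors completely if and only if $m\ge\gamma^2/(1-\gamma^2)$.

## Appendix A. Full proofs

Throughout, $\alpha=1$.

### A.1 Proof of Lemma 3

Write $\ell=\ell_\pi$, $\kappa=\kappa_\pi$, $g=b+\sqrt b$ and $h=g+\sigma$. Since $\kappa=\mathbb E_\pi[\ell+e^{-\ell}-1]$ and $u+e^{-u}-1\ge u^2/(2+|u|)$ for all real $u$, every state satisfies
$$\mathbb E_\pi\ell^2\le(2+2g)\kappa.$$
Let $Y_n=\sum_{t=1}^n\gamma^{t-1}\bigl(\Delta_{t-1}-\gamma\ell(X_t)\bigr)$. By (2), $Y_n\to Z^\pi(x)-Q^*(x)$. The increments of $Y_n$ are bounded by $2h$. Up to signs, $Y_n$ is the sum of three parts.

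- The martingale $\sum\gamma^{t-1}\Delta_{t-1}$ has $L^2$ norm at most $\sigma$.
- The increasing process $\sum\gamma^t\kappa(S_t)$ has expectation at most $b$, by (3).
- The martingale $\sum\gamma^t(\ell(X_t)-\kappa(S_t))$ has second moment at most $(2+2g)b\le4g^2$.

Doob's inequality gives $\mathbb E\sup_n|Y_n|\le2\sigma+b+4g\le5h$. Hence, from every starting pair, the first time $T$ at which $|Y_T|>14h$ is finite with probability at most $5/14<1/e$.

At that time $|Y_T|\le16h$, and $(Y_{T+n}-Y_T)_n$ is $\gamma^T$ times a copy of the process started at $X_T$. By induction, $\mathbb P(\sup_n|Y_n|>16jh)\le e^{-j}$ for all integers $j\ge0$. Take $j=\lfloor y/(16h)\rfloor$. ∎

### A.2 Proof of Lemma 4

Put $L=V^*-V^\pi\in[0,b]$ and $D(s,a)=Q^*(s,a)-Q^\pi(s,a)=\gamma\,\mathbb E[L(s')\mid s,a]$. Fix $s$, and let $g\propto e^{Q^\pi(s,\cdot)}$ be the exact improved policy. Then
$$g=\pi^*e^{L_+-D},\qquad L_+:=V^*(s)-\log\sum_ae^{Q^\pi(s,a)}\in[0,L(s)].$$
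It follows that
$$\kappa_{\pi'}(s)+\mathbb E_{\pi'}D=L_++\mathrm{KL}(\pi'\|g).\tag{6}$$

We have $\pi'\propto ge^\phi$ with $|\phi|\le\eta$. Every law gives $\phi$ variance at most $\eta^2$, so $t\mapsto\log\mathbb E_ge^{t\phi}$ has second derivative at most $\eta^2$. Therefore
$$\mathrm{KL}(\pi'\|g)\le\frac{\eta^2}2,\qquad\sum_a\frac{g^2}{\pi'}=\mathbb E_ge^\phi\;\mathbb E_ge^{-\phi}\le e^{\eta^2}.$$
By Cauchy–Schwarz, $1=(\sum_a\pi^*)^2\le\mathbb E_{\pi'}(\pi^*/g)^2\cdot\sum_ag^2/\pi'$. Thus
$$\mathbb E_{\pi'}e^{2D}\ge e^{2L_+-\eta^2}.\tag{7}$$

Let $\psi(u)=u-\frac12e^{-2b}(e^{2u}-1)$. This function is concave, increases on $[0,b]$, and vanishes at $0$. Hence $\gamma\,\mathbb E[\psi(L(s'))\mid s,a]\le\psi(D(s,a))$. Using (6), (7) and $L_+\le b$,
$$\begin{aligned}\kappa_{\pi'}(s)+\gamma\,\mathbb E_{\pi'}\psi(L(s'))&\le L_++\tfrac12\eta^2-\tfrac12e^{-2b}\bigl(e^{2L_+-\eta^2}-1\bigr)\\&\le\psi(L_+)+\eta^2\le\psi(L(s))+\eta^2.\end{aligned}$$
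Sum this inequality with discounting along a trajectory of $\pi'$. By (3), $\mathcal L(\pi')\le\psi(b)+H\eta^2$, which is the first claim.

Now let $\eta\le\eta(b)$. Since $\frac12(1-e^{-2b})\ge\frac38(b\wedge1)$, we get $\mathcal L(\pi')\le b':=b-\frac14(b\wedge1)$. Also $\hat Q-Q^*$ takes values in $[-b-\eta,\eta]$. As $b'\ge3b/4$,
$$\|\ell_{\pi'}\|\le b+2\eta\le b+\sqrt{b/2}\le2(b'+\sqrt{b'}).\qquad∎$$

### A.3 Proof of Theorem 5

Put $\theta=12288\,H\lambda\epsilon^2$ and $b_\infty=9\theta^2+3\theta\sigma$. For $C$ large, the hypothesis gives $12\theta(b_0+\sigma)\le1$, so $b_\infty\le1$. Use schedule (5) and set $w_k=192\lambda h(b_k)$.

For $b\in[b_\infty,b_0]$, write $h=h(b)$ and $\eta=\eta(b)$. We claim that
$$\theta h\le b\wedge1,\qquad\epsilon^2\le h,\qquad h/\eta\le4e^\lambda.\tag{8}$$
For $b\le1$, each of $\theta b$, $\theta\sqrt b$ and $\theta\sigma$ is at most $b/3$. For $b\ge1$, we have $\theta h\le\theta(2b_0+\sigma)\le1$. This proves the first bound. The second follows from $h\ge\sqrt{b_\infty}\ge3\theta$. For the third,
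$$h/\eta\le\sqrt{8H}\,\bigl(2b_0+\sigma/\sqrt{b_\infty}\bigr)\le6Hb_0+\sqrt{\sigma/\epsilon^2}\le4e^\lambda.$$

Suppose $\pi_k\in\Pi(b)$ with $b=b_k$, and put $w=w_k$. Fix $x$ and translate so that $Q^*(x)=0$. Let $Z$ be the true return, $F$ its CDF, and $\mu$ the median of $\hat F=\hat F_k(x)$.

Lemma 3 gives $\mathbb P(|Z|>48h)<\frac14$. If $|\mu|>48h$, then $|F-\hat F|\ge\frac14$ on an interval of length $|\mu|-48h$. Hence $|\mu|\le48h+16\epsilon^2\le64h$.

The mean of $Z$ clipped to $[\mu-w,\mu+w]$ is $\mu+w-\int_{\mu-w}^{\mu+w}F$. By Cauchy–Schwarz and (8), it differs from $M^w(\hat F)$ by at most
$$\epsilon\sqrt{2w}=\sqrt{\theta h/(32H)}\le\eta/2.$$
By Lemma 3, (8) and $\lambda\ge1$, it differs from $\mathbb EZ$ by at most
$$\int_{w-64h}^\infty\mathbb P(|Z|>y)\,dy\le16h\,e^{5-12\lambda}\le64\eta\,e^{5-11\lambda}\le\eta/2.$$

So $\|\hat Q_k-Q^{\pi_k}\|\le\eta(b_k)$, and Lemma 4 gives $\pi_{k+1}\in\Pi(b_{k+1})$. Induction and (5) prove the theorem. ∎

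### A.4 Proof of Theorem 6

We build one MDP for each term of the bound and choose the one with the larger term. In both, the actions are $\pm1$ and affect neither rewards nor transitions. Thus $\pi^*$ is uniform, and both actions always have the same return law.

The critic reports this law shifted by $au$ at action $a$. For any readout, the next policy is then $\pi^{(u)}(a\mid s)\propto e^{au}$. For $0\le u\le1$, identity (3) gives
$$\mathcal L(\pi^{(u)})=H\int_0^ut\,\mathrm{sech}^2t\,dt\ge Hu^2/5.\tag{9}$$
If $Z$ is the current return, the squared Cramér error of the shift is
$$\int\mathbb P(y-u<Z\le y)^2\,dy\le u\,\mathcal C(Z,u).\tag{10}$$

*The quartic term.* Take one state and zero rewards. Under $\pi^{(v)}$ with $0<v\le1$, the return is a constant minus $v\sum_{t\ge1}\gamma^tA_t$. The $A_t$ are independent and take each sign with probability at least $0.1$.

Since $\gamma\ge\frac12$, we have $\gamma^H\ge\frac14$. So at least $H/2$ summands have two values at distance at least $v/2$. Apply (4) at scale $v/3$, and cover an interval of length $2v$ by six intervals of that length. This gives $\mathcal C(Z,2v)\le C_2/\sqrt H$ for some universal $C_2\ge1$.

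Put $u_*=\sqrt H\epsilon^2/C_2\le1$. By (10), every shift $u\le\min\{2v,u_*\}$ has error at most $\epsilon$ at $\pi^{(v)}$. At $\pi^*$, so does $u=\min\{\epsilon^2,u_*\}$. The critic can therefore double its shift until it reaches $u_*$, and keep it there. By (9), the loss is then at least $cH^2\epsilon^4$.

*The quadratic term.* Let $\sigma>0$, $d=\sigma\sqrt{1-\gamma^2}$ and $u=\epsilon\sqrt{\sigma/6}\le1$. Take $n\ge Hd/u$ states, with a uniformly random next state. The reward on entering state $j$ is the midpoint of the $j$-th of $n$ equal subintervals of $[-d,d]$. Then $V^*$ is constant and $\Delta_t=R_t$, so the noise is at most $\sigma$.

The sum $\sum_{t\ge0}\gamma^tR_t$ can be coupled within distance $u$ of $\sum_{t\ge0}\gamma^tU_t$, where the $U_t$ are independent and uniform on $[-d,d]$. The latter sum has a log-concave density with variance $\sigma^2/3$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007).

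Under any $\pi^{(v)}$, the entropy terms are independent of the rewards. Hence $\mathcal C(Z,u)\le3\sqrt3\,u/\sigma$. By (10), the constant shift $u$ has error at most $\epsilon$. By (9), it gives loss at least $H\sigma\epsilon^2/30$. ∎

### A.5 Proof of Theorem 9(i)

Let $P_\pi$ be the transition matrix on pairs, and put $P=P_{\pi^*}$. For $\xi\in\mathbb R^{\mathcal S\times\mathcal A}$, define
$$\Lambda\xi(s)=\log\sum_a\pi^*(a\mid s)e^{\xi(s,a)},\qquad\ell[\xi]=\xi-\Lambda\xi.$$
Consider one iteration from $\pi$ to $\pi'$. Write $\ell=\ell_\pi$ and $\xi=\hat Q-Q^*$, so that $\ell_{\pi'}=\ell[\xi]$. By (2), every particle at $x$ equals
$$Q^*(x)-\sum_{t\ge1}\gamma^t\ell(x_t)\tag{11}$$
for some path $(x_t)$ from $x$. Let $|\ell|$ be the maximum of $|\ell(s,a)|$ over all actions $a$ and all states $s$ that are the successor of some pair. By (11),
$$\|\xi\|\le H|\ell|,\qquad\|\ell_{\pi'}\|\le2H|\ell|,\qquad d_{\mathrm{Cr}}(\hat F,F^{\pi^*})^2\le H|\ell|.\tag{12}$$
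In Steps 1 and 2, $O(\cdot)$ denotes a deterministic bound as $|\ell|\to0$, with constants depending on the MDP.

**Step 1: the critic noise.** Let $v(x)=\mathrm{Var}\,Z^\pi(x)$ and $\phi=\hat Q-Q^\pi$. We claim that
$$\phi=\sum_{j\ge0}\gamma^jP_\pi^j\zeta_j,\tag{13}$$
where the variables $\zeta_j(x)$ are centred, pairwise uncorrelated and $O(|\ell|)$, with $\mathbb E\zeta_j(x)^2\le v(x)/m$.

For the independent critic, take $\zeta_0=\phi$ and $\zeta_j=0$ otherwise.

For the bootstrapped critic, let $\phi_j$ be the error of the particle means $j$ sweeps before the last, and put $\zeta_j=\phi_j-\gamma P_\pi\phi_{j+1}$. Given the earlier sweeps, the coordinates of $\zeta_j$ are independent, and each is an average of $m$ independent centred draws. Each particle has marginal law $\mathcal Z^\pi(x)$, so its expected conditional variance is at most $v(x)$. Unrolling the recursion proves the claim.

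**Step 2: local contraction.** Define the vector $U(\ell)=\sum_{t\ge1}\gamma^{2t}P^t(\ell^2)$. Since $\pi^*$ has full support, $\|U(\ell)\|\asymp|\ell|^2$.

At successor states $\kappa_\pi=O(|\ell|^2)$, and $\|P_\pi^t-P^t\|\le t\,O(|\ell|)$. Splitting (11) into its drift and martingale parts gives
$$Q^\pi-Q^*=O(|\ell|^2),\qquad v=U(\ell)+O(|\ell|^3).$$
Expanding $\Lambda$ then gives $\ell_{\pi'}=\phi-\mathbb E_{\pi^*}\phi+O(|\ell|^2)$. Transitions are deterministic, so $P\bigl((f-\mathbb E_{\pi^*}f)^2\bigr)=P(f^2)-(Pf)^2$ for every $f$. Therefore
$$U(\ell_{\pi'})=W(\phi)+O(|\ell|^3),\qquad W(f):=\sum_{t\ge1}\gamma^{2t}\Bigl[P^t(f^2)-P^{t-1}\bigl((Pf)^2\bigr)\Bigr].$$

Each coordinate of $W$ is a nonnegative quadratic form. Replacing $P_\pi$ by $P$ in (13) changes $\phi$ by $O(|\ell|^2)$. By Step 1,
$$\mathbb EW(\phi)\le\frac1m\sum_zv(z)\sum_{j\ge0}\gamma^{2j}W(P^j\mathbf 1_z)+O(|\ell|^3).$$
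Group the terms with $t+j=n$. They carry the common factor $\gamma^{2n}$ and telescope:
$$\sum_{t=1}^n\Bigl[P^t\bigl((P^{n-t}\mathbf 1_z)^2\bigr)-P^{t-1}\bigl((P^{n-t+1}\mathbf 1_z)^2\bigr)\Bigr]=P^n\mathbf 1_z-(P^n\mathbf 1_z)^2.$$
Consequently, coordinatewise,
$$\mathbb EU(\ell_{\pi'})\le BU(\ell)+O(|\ell|^3),\qquad B(x,z):=\frac1m\sum_{n\ge1}\gamma^{2n}P^n(x,z)\bigl(1-P^n(x,z)\bigr).$$
The matrix $B$ is nonnegative. Since $\sum_zP^n(x,z)^2\ge1/N$, its row sums are at most $\beta(1-1/N)$.

Choose $q_0\in(\beta(1-1/N),q)$ and put $\omega^\top=\sum_{j\ge0}q_0^{-j}\mathbf 1^\top B^j$. Then $\omega\ge\mathbf 1$ and $\omega^\top B\le q_0\omega^\top$. The function $\Phi(\pi)=\omega^\top U(\ell_\pi)$ is comparable to $|\ell_\pi|^2$. So there is $\delta>0$ such that
$$\mathbb E\Phi(\pi')\le q\,\Phi(\pi)\qquad\text{whenever }\Phi(\pi)\le\delta.$$

Thus $q^{-k}\Phi(\pi_k)$, stopped when $\Phi$ first exceeds $\delta$, is a nonnegative supermartingale. Starting from $\Phi\le\delta/2$, it is never stopped with probability at least $\frac12$. On that event, $\Phi(\pi_k)=O(q^k)$ almost surely.

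**Step 3: a globally convergent map.** Define
$$\Psi\xi(x)=\min_{\text{paths from }x}\Bigl(-\sum_{t\ge1}\gamma^t\ell[\xi](x_t)\Bigr).$$
The map $\Psi$ is $2H$-Lipschitz and $\Psi0=0$. Also $\Psi\xi\le0$, because every state has an action with $\ell[\xi]\ge0$.

Let $f=\Psi\xi$, and let $s'$ be the successor of $x$. By minimality, $f(x)/\gamma+\ell[\xi](s',a')\le f(s',a')$ for every $a'$. Apply $\Lambda$, which is monotone, commutes with adding constants, and vanishes on $\ell[\xi]$. This gives $f(x)\le\gamma\Lambda f(s')$. Hence, along every path,
$$-\sum_{t\ge1}\gamma^t\ell[f](x_t)=\gamma\Lambda f(s_1)+\sum_{t\ge1}\gamma^t\bigl(\gamma\Lambda f(s_{t+1})-f(x_t)\bigr)\ge-\gamma\|f\|.$$
So $\|\Psi^2\xi\|\le\gamma\|\Psi\xi\|$ for every $\xi$, and
$$\|\Psi^n\xi\|\le2H\gamma^{n-1}\|\xi\|\qquad(n\ge1).\tag{14}$$

**Step 4: recurrence.** Let $\xi_k=\hat Q_k-Q^*$. Since $-\log\pi\ge0$, every particle at $x$ is at least $-H\|\mathcal R\|$. Its mean is at most $Q^*(x)$. By Markov's inequality, there is $r$ such that $\|\xi_k\|\le r$ with conditional probability at least $\frac12$, whatever $\pi_k$ is.

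Suppose $\|\xi_k\|\le r_1:=2Hr+1$. Then every action has probability at least $p=e^{-2r_1}\min\pi^*$ under $\pi_{k+1}$. The minimum defining $\Psi\xi_k$ is attained by a stationary choice of actions. With probability at least $p^{NmT}$, the trajectories of all particles follow this choice for their first $T$ steps. For the bootstrapped critic, it suffices to prescribe the actions in the last $T$ sweeps. On this event,
$$\|\xi_{k+1}-\Psi\xi_k\|\le4r_1H\gamma^T.$$

By (14), choose $n$ so that $\Psi^n$ maps the ball of radius $r$ into a sufficiently small ball about $0$. The intermediate iterates stay in the ball of radius $2Hr$. Since $\Psi$ is Lipschitz, we can then choose $T$ so that $n$ consecutive events of the above kind keep the errors in the ball of radius $r_1$ and end in $\{\Phi\le\delta/2\}$.

So from every policy, this set is reached within $n+1$ iterations with probability bounded away from zero. It is therefore reached almost surely. By Step 2 and the strong Markov property, almost surely some visit is never followed by an exit from $\{\Phi\le\delta\}$. Hence $|\ell_{\pi_k}|^2=O(q^k)$ almost surely. The two stated rates follow from (12) and from (3), which gives $\mathcal L(\pi)=O(\|\ell_\pi\|^2)$. ∎

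### A.6 Proof of Theorem 9(ii)

Take one state, zero rewards and $n\ge12$ actions, so that $\pi^*$ is uniform. In this proof, constants may depend on $\gamma$ and $m$, but not on $n$ or $\pi$.

Let $c_1\ge c_2\ge\cdots$ list the numbers $\gamma^t/m$ for $t\ge1$, each repeated $m$ times. Then $c_j<1$ and $\sum_jc_j^2=\beta>1$. Given $\pi$, the values $\hat Q(1),\dots,\hat Q(n)$ are independent copies of $-\sum_jc_j\log\pi(a_j)$, where the $a_j\sim\pi$ are independent. Moreover, $\log\pi'$ equals $\hat Q$ up to a constant.

If $\pi$ is not uniform, (4) shows that this sum has no atoms. Hence, almost surely, every $\pi_k$ with $k\ge1$ has $n$ distinct entries.

**Step 1: a scale for the policy error.** Choose $J$ and $u_0>1$ such that $\beta_0:=u_0^{-2}\sum_{j\le J}c_j^2>1$. Let $\delta\le\frac14$ be a small constant, fixed in Step 2. Put $\chi(y)=1-e^{-y^2}$ and
$$\Theta_\pi(u)=\frac1{n^2}\sum_{a,b}\chi\Bigl(\frac{\log\pi(a)-\log\pi(b)}u\Bigr).$$
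For a policy with distinct entries, $\Theta_\pi$ decreases continuously and strictly from $1-1/n$ to $0$. Define $u(\pi)>0$ by $\Theta_\pi(u(\pi))=\delta$.

Let $\mathcal N=\{\pi:|n\pi(a)-1|\le\delta\text{ for all }a\}$. Since $\chi(y)\le y^2$, the scale $u(\pi)$ is bounded above on $\mathcal N$.

Fix $\pi\in\mathcal N$ with distinct entries. Let $X=\log\pi(a)/u(\pi)$ with $a\sim\pi$. Put $D=X-X'$ and $Y=\sum_jc_jX_j$, where primes and subscripts denote independent copies. Then
$$p:=\mathbb E\chi(D)\in\bigl[(1-\delta)^2\delta,\,(1+\delta)^2\delta\bigr].$$
The variables $Y_a=-\hat Q(a)/u(\pi)$ are independent copies of $Y$.

**Step 2: the scale usually grows.** Let $G\sim N(0,2)$, so that $e^{-y^2}=\mathbb E\cos(Gy)$. Put $f_j(g)=1-\mathbb E\cos(gc_jD/u_0)$. This lies in $[0,1]$, because $D$ is a difference of independent copies. Hence
$$\mathbb E\chi\Bigl(\frac{Y-Y'}{u_0}\Bigr)=\mathbb E\Bigl[1-\prod_j\bigl(1-f_j(G)\bigr)\Bigr]\ge\sum_{j\le J}\mathbb Ef_j(G)-\sum_{i<j\le J}\mathbb E\bigl[f_i(G)f_j(G)\bigr].$$

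Concavity of $t\mapsto1-e^{-t}$ gives $\mathbb Ef_j(G)=\mathbb E\chi(c_jD/u_0)\ge(c_j/u_0)^2p$. The inequality $1-\cos(gy)\le2(2+g^2)\chi(y)$ gives $f_j(g)\le2(2+g^2)p$. The last display is therefore at least $\beta_0p-48J^2p^2$. Fix $\delta$ so small that this is at least $\frac12(1+\beta_0)\delta$ throughout the range of $p$.

Now $\Theta_{\pi'}(u_0u(\pi))=n^{-2}\sum_{a,b}\chi((Y_a-Y_b)/u_0)$ has mean at least $(1-1/n)\frac12(1+\beta_0)\delta$. Changing one $Y_a$ changes it by at most $2/n$, so its variance is at most $2/n$ by the Efron–Stein inequality. Chebyshev's inequality gives
$$\mathbb P\bigl(u(\pi')<u_0\,u(\pi)\bigr)\le C/n.\tag{15}$$

**Step 3: the scale rarely collapses.** Put $r=\sqrt\delta/2$. Then $\mathbb P(|D|>r)\ge p-r^2\ge\delta/4$, and so
$$\mathcal C(X,r)^2\le\mathbb P(|D|\le r)\le1-\delta/4.$$
The number of indices $j$ with $c_jr\ge2e^{-y}$ grows linearly in $y$. By (4), $\mathcal C(Y,2e^{-y})\le C/\sqrt y$ for $y\ge1$.

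Suppose $u(\pi')<e^{-y}u(\pi)$. Then some $a$ satisfies $n^{-1}\sum_b\chi\bigl(e^y(Y_a-Y_b)\bigr)<\frac14$. Since $\chi(1)>\frac58$, fewer than $0.4n$ indices $b$ have $|Y_a-Y_b|>e^{-y}$. So at least $n/2$ indices $b\ne a$ have $|Y_a-Y_b|\le e^{-y}$. A union bound over $a$ and over sets of such indices gives
$$\mathbb P\bigl(u(\pi')<e^{-y}u(\pi)\bigr)\le n\,2^n\,\mathcal C(Y,2e^{-y})^{n/2}\le(C/y)^{n/4}\qquad(y\ge1).\tag{16}$$

**Step 4: conclusion.** For $k\ge1$, let
$$I_k=\min\bigl\{\log u(\pi_{k+1})-\log u(\pi_k),\ \log u_0\bigr\}.$$
By (15) and (16), we may fix $n$ so large that, whenever $\pi_k\in\mathcal N$, the conditional mean of $I_k$ is at least $\frac12\log u_0>0$ and its conditional second moment is bounded by a constant.

Apply the martingale strong law to $\bigl(I_k-\mathbb E[I_k\mid\pi_k]\bigr)\mathbf 1\{\pi_k\in\mathcal N\}$. On the event that $\pi_k\in\mathcal N$ for all large $k$, it gives $\log u(\pi_k)\to\infty$ almost surely. But $u$ is bounded on $\mathcal N$, so this event has probability zero.

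Thus $\pi_k\notin\mathcal N$ infinitely often, almost surely. Outside $\mathcal N$, the loss $\mathcal L(\pi)=H\,\mathrm{KL}(\pi\|\pi^*)$ is bounded away from zero by Pinsker's inequality. ∎
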